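# Rounds of Feedback versus Budget in Adaptive Budget Allocation: A Tight Trade-off for Stationary Media

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive budget allocation, an advertiser buys advertising slots and learns which customers were influenced. An optimal policy consults this feedback after every slot, whereas a real campaign is revised only a few times. We determine what $r$ rounds of buying can achieve in the bipartite influence model when the media are *stationary*, that is, when each sells an unlimited number of identical slots. To attain a $1-\varepsilon$ fraction of the fully adaptive optimum, the budget must in the worst case be multiplied by at least
$$r\big((1+\ln(1/\varepsilon))^{1/r}-1\big).$$
For arbitrary probabilities and costs and $\varepsilon\le 1/2$, this factor is sufficient up to an absolute constant. It is sufficient up to $1+o(1)$ when $r$ is fixed and $\varepsilon\to0$. In the limit of small probabilities and slot costs it is exact, and an efficient policy attains it. In that limit, the optimal ratio without extra budget is $1-\exp(1-(1+1/r)^r)$, also for media with diminishing returns. For such media with arbitrary probabilities and small slot costs, two rounds attain the ratio $0.64>1-1/e$. Our policies for arbitrary probabilities are not computationally efficient.

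## 1 Introduction

Consider an advertiser who buys slots on several media and later learns which customers responded. The responses tell her where the remaining money would be wasted, but waiting for them takes time. She can therefore revise her plan only a few times. How much influence does she lose, and how much extra money would make up for the loss?

Alon, Gamzu, and Tennenholtz [2012] introduced the bipartite influence model of budget allocation, and Soma et al. [2014] related it to submodular functions over an integer lattice. In both works the whole budget is committed at once. Hatano, Fukunaga, and Kawarabayashi [2016] formulated the adaptive problem, building on Golovin and Krause [2011]. Their motivation was a campaign revised once a day, and their insensitive policies ignore feedback for a while. Their benchmark, however, may react after every slot.

The gap between the two extremes is understood. For independent items under a cardinality constraint, one round attains $1-1/e$ of the adaptive optimum, and this is tight [Asadpour and Nazerzadeh, 2016]; see also Chen and Peng [2019] for bipartite graphs. This is the 58% advantage of adaptivity that Hatano et al. emphasize.

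Less is known between the extremes. For adaptive submodular maximization, polylogarithmically many rounds give $1-1/e-\varepsilon$ [Esfandiari et al., 2021]. For stochastic submodular cover with target value $Q$, the price of using $r$ rounds is roughly $Q^{1/r}$ [Agarwal et al., 2019; Ghuge et al., 2021]. For stochastic set cover with repeatable items, the price of using one round is logarithmic [Goemans and Vondrák, 2006]. Barak and Talgam-Cohen [2026] study limited adaptivity for stochastic knapsack. To our knowledge, it was open whether a bounded number of rounds improves the one-round guarantee in budget allocation. It was also open whether many rounds approach the adaptive optimum.

### 1.1 Contributions

Let OPT be the influence of an optimal fully adaptive policy with budget $k$. We compare it with $r$-round policies that have budget $\beta k$. The answer is governed by the function
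$$\rho_r(\beta):=1-\exp\big(1-(1+\beta/r)^r\big).$$

- **Impossibility.** No $r$-round policy can guarantee more than $\rho_r(\beta)\,\mathrm{OPT}$, whatever its running time. This holds even for stationary media with unit costs and small probabilities (Theorem 1).
- **Arbitrary probabilities and costs.** For stationary media, Theorem 1 determines the budget needed to reach $(1-\varepsilon)\mathrm{OPT}$, where $\varepsilon\le1/2$, up to an absolute constant. For fixed $r$ and $\varepsilon\to0$, it also gives the leading constant (Theorem 2 and Corollary 1).
- **Small probabilities and costs.** An efficient policy attains $\rho_r(\beta)$ up to a vanishing error. This holds for every $\beta$ when the media are stationary, and for $\beta\le1$ when they have diminishing returns (Theorem 3).
- **Two rounds without extra budget.** For media with diminishing returns, arbitrary probabilities, and small slot costs, two rounds attain $0.64\,\mathrm{OPT}$ (Theorem 4).

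Thus, for stationary media, a single look at the feedback reduces the budget factor from about $\ln(1/\varepsilon)$ to about $2\sqrt{\ln(1/\varepsilon)}$. The benefit of further rounds levels off at order $\ln\ln(1/\varepsilon)$. The table gives the worst-case values for stationary media in the limit of small probabilities and costs.

| Rounds | 1 | 2 | 3 | $r\to\infty$ |
|---|---|---|---|---|
| Fraction of OPT with budget $k$ | 0.632 | 0.713 | 0.746 | 0.821 |
| Budget factor for 99% of OPT | 4.61 | 2.74 | 2.33 | 1.72 |

The policies rest on one observation. The optimal policy advertises longest to the customers who are hardest to influence. Feedback identifies these customers, so their heavy treatment is affordable, and it can be repeated in every later round.

Several ingredients come from earlier work. The closest is the scheduling algorithm of Crutchfield et al. [2008], in whose setting each trial concerns a single job. They use hidden thresholds and doubling targets to obtain an $O(\log\log n)$-approximation. Buying a simulated run of the optimal policy comes from work on adaptivity gaps [Gupta et al., 2017; Bradac et al., 2019]. We coordinate such runs by Latin hypercube sampling [McKay et al., 1979]. Our hard instance imposes an order at many scales, as do depth-robust graphs [Erdős et al., 1975] and gap instances for ordering problems [Guruswami et al., 2008].

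### 1.2 Organization

Section 2 defines the model and describes it in terms of thresholds. Section 3 proves the impossibility result. Section 4 presents and analyzes three policies. Section 5 states what remains open.

## 2 Budget allocation problem and rounds of feedback

### 2.1 Bipartite influence model

Let $V$ be the set of media and $U$ the set of customers. The slots of a medium are bought in order. The $i$-th slot of $v$ costs $c(v,i)>0$ and influences customer $u$ with probability $q_{vu}(i)$. All these trials are independent. The *influence* of a policy is the expected number of customers influenced at least once.

A policy has budget $B$ if it spends at most $B$ in every run. A fully adaptive policy observes the influenced customers after each slot, and OPT is the largest influence of such a policy with budget $k$. An *$r$-round policy* buys at most $r$ batches and observes the outcome after each batch. It may be randomized and may choose the batch sizes adaptively.

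**Definition 1.** An instance is

- *diminishing* if each $q_{vu}(i)$ is non-increasing in $i$ and each $c(v,i)$ is non-decreasing in $i$;
- *stationary* if both are constant in $i$ and every medium has an unlimited number of slots;
- *$\delta$-small* if every probability is at most $\delta$ and every slot costs at most $\delta k$.

Stationary instances are diminishing, and so are instances with one slot per medium.

**Remark 1.** Some restriction on the slots is needed. Give each of many media a private customer and $b$ unit-cost slots with $q(i)=1/(b-i+1)$. Any one-round policy has influence at most $k/b$. Stopping at the first success costs only $(b+1)/2$ per customer on average. So the one-round ratio can be close to $1/2$.

### 2.2 Exposures and thresholds

We assume that all probabilities are less than one. The general case follows by scaling them by a factor tending to one. Indeed, each policy below mixes finitely many deterministic policies, whose influence and expected cost are continuous in the probabilities.

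We now use a single index $i$ for slots, with cost $c_i$ and probabilities $q_{iu}$. Slot $i$ gives $u$ the *exposure* $a_{iu}:=-\ln(1-q_{iu})$. Give each customer an independent *threshold* $\theta_u$, exponentially distributed with mean one. Let $u$ be influenced once its total exposure reaches $\theta_u$. By memorylessness, the influenced sets evolve exactly as in the original model. Given the feedback, the thresholds remain independent, and each is an exponential variable conditioned on an interval.

**Lemma 1.** *In a diminishing instance, a policy that buys slots in arbitrary order can be simulated by one that buys them in the prescribed order. The simulation uses no more rounds, costs no more, and has no less influence.*

*Proof.* Whenever the policy requests $n$ slots of a medium, buy its next $n$ slots. At all times our total cost is no larger, and each customer's exposure is no smaller. If $u$ is influenced while its exposure rises from $z$ to $z'$, draw $\theta_u$ from the exponential law conditioned on $(z,z']$. These values determine the feedback for the smaller exposures of the simulated policy. ☐

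Hence we ignore the order of slots when designing policies.

Fix an optimal fully adaptive policy $\pi^\star$. By backward induction, we may take it to be deterministic and to depend only on the slots bought and the customers influenced. Let $S(\theta)$ be the set of slots that it buys under the threshold vector $\theta$. This set costs at most $k$.

For a customer $u$, run $\pi^\star$ with $\theta_u$ replaced by $\infty$. We call the resulting sequence of slots $i_1,\dots,i_n$ the *profile* of $u$. It depends only on the other thresholds. Define
$$s_l:=\prod_{h\le l}(1-q_{i_hu}),\qquad \Lambda_u:=\sum_{l\le n}a_{i_lu},\qquad M_u:=\min\{\theta_u,\Lambda_u\}.$$
Let $P_u$ be the probability that $\pi^\star$ influences $u$, so that $\mathrm{OPT}=\sum_uP_u$.

**Lemma 2.** *The set $S(\theta)$ contains $i_l$ whenever $e^{-\theta_u}<s_{l-1}$, and it gives $u$ exposure at least $M_u$. Moreover, $P_u=E[1-e^{-\Lambda_u}]=E[M_u]$.*

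*Proof.* The run under $\theta$ follows the profile until $u$ is influenced or the profile ends. This proves the first sentence, and shows that $u$ is influenced exactly when $\theta_u\le\Lambda_u$. Both identities follow by integrating over $\theta_u$, which is independent of $\Lambda_u$. ☐

## 3 Limits of policies with few rounds

We construct groups of customers for which broad advertisements should precede narrow ones. Every slot serves groups at many scales. A policy with few rounds can respect the required order at only a few of these scales.

Let $T\ge2$, $w$, $L$, and $N$ be positive integers. Take a complete $T$-ary tree of depth $L$, and let $k:=wT^L$. For a node $p$ of depth $h$, let $k_p:=wT^{L-h}$. Each internal node $p$ has its own group $U_p$ of $Nk_p$ customers. Let $f_l:=(T-l+1)/T$ for $l=1,\dots,T$.

A medium is specified by a leaf and a target subset of $U_p$ for every proper ancestor $p$ of that leaf. If the leaf lies below the $l$-th child of $p$, the target has size $f_l|U_p|$, and a slot gives each member exposure $1/(f_lk_p)$. We include all such media, and make them stationary with unit costs. This instance is $(1/w)$-small.

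**Lemma 3.** $\mathrm{OPT}\ge(1-1/w)\big(1-(1+\ln T)/T-T/\sqrt N\big)|U|$.

*Proof.* Visit the leaves from left to right, and buy $w$ slots at each. For every slot, choose targets containing as many uninfluenced customers as possible.

Fix $p$, and let $y$ be the current uninfluenced fraction of $U_p$. A slot below the $l$-th child reduces $y$ in expectation by $\min\{y,f_l\}(1-e^{-1/(f_lk_p)})$. This is at most $1/k_p$ and at least $(1-1/w)\min\{1,y/f_l\}/k_p$.

The accumulated differences between actual and expected reductions form a martingale. Each increment has conditional variance at most the expected reduction divided by $|U_p|$. So the martingale has variance at most $1/N$. While we are below the $l$-th child, the expected reductions so far sum to at most $l/T$. Therefore,
$$E[\min\{1,y/f_l\}]\ge 1-\frac1{Tf_l}-\frac T{\sqrt N}.$$
Summing over the $k_p/T$ slots below each child proves the lemma. ☐

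Now fix any record of at most $\beta k$ purchases made in $r$ rounds. Let $X_p$ be the number of purchases below $p$, divided by $k_p$. For an internal node $p$, let $n_{jl}$ be the number of round-$j$ purchases below its $l$-th child, again divided by $k_p$. Define
$$x_j:=\sum_ln_{jl},\qquad \Delta_p:=\sum_{j,l}|n_{jl}-x_j/T|.$$
We write $\operatorname{avg}_p$ for the average over a uniform depth in $\{0,\dots,L-1\}$ and a uniform node of that depth. This is the distribution of the group of a random customer, and $\operatorname{avg}_pX_p\le\beta$.

**Lemma 4.** *For every record and every $K\ge1$,*
$$\operatorname{avg}_p\min\{1,T\Delta_p\}\le\frac1K+T\beta\left(\sqrt{\frac{2\ln r}L}+\sqrt{\frac{KT}L}\right).$$

*Proof.* Nodes with $X_p=0$ contribute nothing. For the others, put $n_l:=\sum_jn_{jl}$. Then $\Delta_p\le\Delta'_p+\Delta''_p$, where
$$\Delta'_p:=\sum_{j,l}|n_{jl}-x_jn_l/X_p|,\qquad\Delta''_p:=\sum_l|n_l-X_p/T|.$$

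Choose a uniformly random purchase. Let $J$ be its round, and let $C_1,\dots,C_L$ be the child indices leading to its leaf. For $p$ of depth $h$, condition on this leaf lying below $p$. Then $\Delta'_p/X_p$ is the $\ell_1$-distance between the law of $(J,C_{h+1})$ and the product of its marginals. By the inequalities of Pinsker and Jensen, the average of $\Delta'_p$ at depth $h$ is at most
$$\beta\sqrt{2I(J;C_{h+1}\mid C_1,\dots,C_h)}.$$
These mutual informations sum to at most $\ln r$. Hence $\operatorname{avg}_p\Delta'_p\le\beta\sqrt{2(\ln r)/L}$.

Next, follow a uniformly random path from the root. Along it, $X_p$ is a non-negative martingale starting at a value at most $\beta$. Its expected absolute increment at $p$ is $\Delta''_p$. Stop it when it first exceeds $K\beta$, which happens with probability at most $1/K$. The stopped martingale is at most $KT\beta$, so its second moment is at most $KT\beta^2$. By orthogonality of increments, its expected absolute increment, averaged over the depths, is at most $\beta\sqrt{KT/L}$. Bounding $\min\{1,T\Delta_p\}$ by one from the stopping time onward completes the proof. ☐

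**Theorem 1.** *For all $\beta,\varepsilon,\delta>0$ there is a constant $C$ with the following property. For every $r\ge1$, there is a stationary $\delta$-small instance with unit costs and $k\le(2r)^C$ in which every $r$-round policy with budget $\beta k$ has influence at most $(\rho_r(\beta)+\varepsilon)\mathrm{OPT}$.*

*Proof.* Fix a policy and a node $p$. Suppose that a fraction $y$ of $U_p$ is uninfluenced before round $j$. These customers receive total exposure at most $|U_p|A_j(y)$ in that round, where
$$A_j(y):=\sum_ln_{jl}\min\{y,f_l\}/f_l.$$
By convexity, the expected fraction remaining is at least $\Phi_j(y):=y\exp(-A_j(y)/y)$, with $\Phi_j(0):=0$.

The function $A_j$ is non-decreasing, and $A_j(y)/y$ is non-increasing. Hence both $\Phi_j(y)$ and $y-\Phi_j(y)$ are non-decreasing, so $\Phi_j$ is 1-Lipschitz. In each round, the remaining fraction differs from its conditional mean by at most $1/\sqrt N$ in expected absolute value. Define $y_0:=1$ and $y_j:=\Phi_j(y_{j-1})$ from the realized purchases. The expected final uninfluenced fraction is then at least $E[y_r]-r/\sqrt N$.

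For $0<y\le1$,
$$\frac1T\sum_l\frac1{\max\{y,f_l\}}\le\int_0^1\frac{df}{\max\{y,f\}}=1+\ln\frac1y.$$
Since $f_l\ge1/T$, the numbers $\zeta_j:=\ln(1/y_j)$ satisfy
$$\zeta_j-\zeta_{j-1}=\sum_l\frac{n_{jl}}{\max\{y_{j-1},f_l\}}\le x_j(1+\zeta_{j-1})+T\sum_l|n_{jl}-x_j/T|.$$
Iterating and applying the AM–GM inequality gives
$$1+\zeta_r\le\big(1+(X_p+T\Delta_p)/r\big)^r.$$

Differentiation shows that $\rho_r$ is increasing and concave, with $\rho_r'(0)=1$. Therefore,
$$1-y_r\le\rho_r(X_p)+\min\{1,T\Delta_p\}.$$
Average over $p$ and use concavity. The policy influences an expected fraction of at most $\rho_r(\beta)+r/\sqrt N$, plus the bound in Lemma 4.

Choose $w$, $T$, and $K$ large in terms of $\varepsilon$ and $\delta$. Then choose $L=\lceil C'(1+\ln r)\rceil$ with $C'$ large and independent of $r$. Finally choose $N$ large. Lemma 3 gives the theorem. ☐

In particular, even $k^{\Omega(1)}$ rounds cannot guarantee $0.83\,\mathrm{OPT}$ without extra budget. Note that the number of media in these instances is exponential in a polynomial of $k$.

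## 4 Policies with few rounds

### 4.1 Arbitrary probabilities and costs

Our first policy buys several simulated runs of $\pi^\star$ in each round. Each run uses a threshold vector consistent with the feedback. The vectors are coordinated so that no customer receives only low thresholds.

---
**Policy 1** Stratified Simulation Policy

**Input:** a stationary instance, and integers $r\ge1$ and $m\ge2$

For $j=1,\dots,r$:

1. Independently for each customer $u$, divide the conditional law of $\theta_u$ into $m$ intervals of equal probability. Draw one value from each interval according to this law. Call the values $\theta_u^{j,1},\dots,\theta_u^{j,m}$, in uniformly random order.
2. Buy a fresh copy of each of $S(\theta^{j,1}),\dots,S(\theta^{j,m})$.
3. If $j=r$, also buy fresh copies of $S(\theta')$ for $n:=\lceil4\ln(rm)\rceil$ independent vectors $\theta'$ from the unconditioned law.
4. Observe the influenced customers.
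---

Let $\sigma_m:=\ln(m^m/m!)$. By Stirling's formula, $\sigma_m\ge m-1-\frac12\ln m$.

**Theorem 2.** *On every stationary instance, Policy 1 uses $r$ rounds and budget $(rm+\lceil4\ln(rm)\rceil)k$. It influences each customer $u$ with probability at least $(1-e^{-Z})P_u$, where*
$$Z:=\frac{\sigma_m}m\big((1+m)^r-1\big).$$

*Proof.* The budget bound is immediate. Fix $u$, and write $P=P_u$. Consider the auxiliary execution in which $u$ is never reported as influenced. Let $z_j$ be its total exposure from Step 2 in the first $j$ rounds, and let $z'$ be its exposure from Step 3. The real execution agrees with the auxiliary one until $u$ is influenced. Also, $z'$ is independent of $z_r$. So $u$ remains uninfluenced with probability $E[e^{-z_r}]E[e^{-z'}]$.

Let $\Lambda^{j,l}$ be the value of $\Lambda_u$ at $\theta^{j,l}$. In the auxiliary execution, the other coordinates of $\theta^{j,l}$ are drawn from the conditional law of the other true thresholds. Unconditionally, they are therefore independent exponential variables. Lemma 2 gives $E[e^{-\Lambda^{j,l}}]=1-P$.

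If $\Lambda^{j,l}<\theta_u^{j,l}$ for some $j$ and $l$, then $z_r\ge\Lambda^{j,l}$. Otherwise, every simulated run gives $u$ exposure at least $\theta_u^{j,l}$. The intervals in Step 1 have left endpoints $z_{j-1}+\ln(m/h)$ for $h=1,\dots,m$. Hence $z_j\ge(1+m)z_{j-1}+\sigma_m$, which gives $z_r\ge Z$. In both cases,
$$e^{-z_r}\le e^{-Z}+\sum_{j,l}e^{-\Lambda^{j,l}}.$$
Taking expectations, we obtain
$$E[e^{-z_r}]\le e^{-Z}+rm(1-P).\tag{1}$$

One run in Step 3 succeeds on $u$ with probability at least
$$E[1-e^{-M_u}]=\tfrac12E[1-e^{-2\Lambda_u}]\ge P/2.$$
Thus $E[e^{-z'}]\le(1-P/2)^n$, where $n\ge3$. If $P\le1/2$, this is at most $1-P$, and we are done. If $P>1/2$, it is at most $(3/4)^n\le1/(rm)\le P$. By (1), $u$ then remains uninfluenced with probability at most $Pe^{-Z}+1-P$. ☐

Let $B_r(\varepsilon)$ be the infimum of the factors $\beta$ such that every stationary instance has an $r$-round policy with budget $\beta k$ and influence at least $(1-\varepsilon)\mathrm{OPT}$.

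**Corollary 1.** *Let $0<\varepsilon\le1/2$ and $\ell:=1+\ln(1/\varepsilon)$. For an absolute constant $C$ and every $r$,*
$$r(\ell^{1/r}-1)\le B_r(\varepsilon)\le C\,r(\ell^{1/r}-1).$$
*For fixed $r$ and $\varepsilon\to0$, we have $B_r(\varepsilon)=(1+o(1))\,r(\ln(1/\varepsilon))^{1/r}$.*

*Proof.* Theorem 1 requires $\rho_r(\beta)\ge1-\varepsilon$, which is the lower bound.

For the upper bound, use Theorem 2 with $r':=\min\{r,\lceil\ln\ell\rceil\}$ rounds and $m:=\lceil3\ell^{1/r'}\rceil\ge4$. Then $\sigma_m/m\ge1/2$, so $Z\ge\ell$. The budget factor is $O(r'\ell^{1/r'})$. If $r<\lceil\ln\ell\rceil$, then $\ell^{1/r}\ge e$, and the claim follows. Otherwise the factor is $O(\ln\ell)$, and $\ln\ell\le r(\ell^{1/r}-1)$.

For fixed $r$, a choice $m=(1+o(1))\ell^{1/r}$ suffices because $\sigma_m/m\to1$. ☐

### 4.2 Small probabilities and costs

Our second policy does not need $\pi^\star$. It maximizes the total exposure of the uninfluenced customers, counting each only up to a cap that grows from round to round. Let
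$$t:=\beta/r,\qquad z_j:=(1+t)^j-1,\qquad d_j:=z_j-z_{j-1}=t(1+z_{j-1}).$$
The *candidates* are $\lceil\beta\rceil$ copies of each slot that can be reached with budget $k$. When $\beta\le1$, these are the slots themselves. When $\beta>1$, we assume stationarity, so the copies exist.

---
**Policy 2** Capped Exposure Policy

**Input:** an instance, $r$, $\beta$, and $\varepsilon\in(0,1)$

Independently assign each candidate to at most one of the sets $A_1,\dots,A_r$, choosing each set with probability $t/\lceil\beta\rceil$. Then, for $j=1,\dots,r$:

1. Let $U_j$ be the set of uninfluenced customers. Solve the linear program
$$\mathrm{LP}_j:=\max\Big\{\sum_{u\in U_j}\min\Big\{d_j,\sum_ia_{iu}x_i\Big\}\ :\ x\in[0,1]^{A_j},\ \sum_ic_ix_i\le tk\Big\}.$$
2. Select each $i\in A_j$ independently with probability $(1-\varepsilon)x_i$.
3. If the selected set costs at most $tk$, buy it and observe the outcome.
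---

We first show that sampling loses little. For a set $R$, write $c(R)=\sum_{i\in R}c_i$, and similarly for other weights.

**Lemma 5.** *Let $\delta\le\varepsilon^3t/8$ and $\eta:=\varepsilon t$. Let $R$ contain slots independently, where $c_i\le\delta k$ and $E[c(R)]\le Bk\le tk$. For weights $w_i\in[0,2\delta]$ with $E[w(R)]=\mu$,*
$$E\big[\min\{w(R),\mu+\eta\}\cdot\mathbf 1[c(R)\le(B+\eta)k]\big]\ge(1-\varepsilon)\mu.$$

*Proof.* Since $(x-\eta)^+\le x^2/(4\eta)$, the truncation loses at most $\operatorname{Var}(w(R))/(4\eta)\le\delta\mu/(2\eta)\le\varepsilon\mu/2$. Next, $\delta\le\eta/2$ and $\operatorname{Var}(c(R))\le\delta tk^2$. By Chebyshev's inequality, given that any fixed slot is in $R$, the cost bound fails with probability at most $4\delta t/\eta^2\le\varepsilon/2$. So the indicator loses at most $\varepsilon\mu/2$. ☐

**Theorem 3.** *Suppose that the instance is stationary, or that it is diminishing and $\beta\le1$. If it is $\delta$-small with $\delta\le\min\{1/2,\varepsilon^3\beta/(8r)\}$, then Policy 2 uses $r$ rounds and budget $\beta k$, and has influence at least $(\rho_r(\beta)-5r\varepsilon)\mathrm{OPT}$. Its running time is polynomial in the input size, $r$, and the number of candidates.*

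*Proof.* Only the influence bound needs proof. We may assume that the influence is at most OPT. Note that $a_{iu}\le2\delta$.

We generate the outcomes as follows. If $u\in U_j$ receives exposure $a$ in round $j$, call $\min\{a,d_j\}$ its *capped exposure*. Customer $u$ is influenced *regularly* if its accumulated capped exposure reaches $\theta_u$. Otherwise it is influenced *by surplus* with probability $1-e^{-(a-d_j)^+}$, using an independent coin. This gives the correct distribution of outcomes.

Let $g_j$ and $g'_j$ be the expected numbers of customers influenced in these two ways in round $j$. Define
$$W_j:=\mathrm{OPT}-E\Big[\sum_{u\text{ influenced in rounds }1,\dots,j}\theta_u\Big].$$

First, we bound $E[\mathrm{LP}_j]$ from below. Let $R$ consist of the copies of slots of $S(\theta)$ that lie in $A_j$. Replace it by the empty set if it costs more than $(1+\varepsilon)tk$. Put
$$X_u:=\min\Big\{\sum_{i\in R}a_{iu},\ t(M_u+\varepsilon)\Big\}.$$
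Condition on $\theta$, and scale down the exposures of $S(\theta)$ so that they sum to $M_u$. Lemmas 5 and 2 then give $E[X_u]\ge(1-\varepsilon)tP_u$.

Let $H$ be the history before round $j$, including the sets $A_1,\dots,A_r$. The vector $x_i:=\Pr[i\in R\mid H]/(1+\varepsilon)$ is feasible for the linear program. For $u\in U_j$, memorylessness gives $E[\theta_u\mid H]\le1+z_{j-1}$. Hence $E[X_u\mid H]\le(1+\varepsilon)d_j$, and so
$$(1+\varepsilon)\mathrm{LP}_j\ge\sum_{u\in U_j}E[X_u\mid H].$$
For $u\notin U_j$, we use $X_u\le t(\theta_u+\varepsilon)$. The expected number of such customers is at most OPT. Therefore,
$$(1+\varepsilon)E[\mathrm{LP}_j]\ge t(W_{j-1}-2\varepsilon\,\mathrm{OPT}).\tag{2}$$

Second, we consider the rounding. For $u\in U_j$, scale down its exposures so that their total under the optimal $x$ equals its term in $\mathrm{LP}_j$. Apply Lemma 5 with $B=(1-\varepsilon)t$, noting that $\mu+\eta\le d_j$ because $d_j\ge t$. The expected total capped exposure is thus at least $(1-\varepsilon)^2\mathrm{LP}_j$. On $[0,d_j]$, we have $1-e^{-a}\ge a(1-e^{-d_j})/d_j$. Together with (2), $g_j\ge0$, and $W_{j-1}\le\mathrm{OPT}$, this yields
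$$g_j\ge\frac{1-e^{-d_j}}{1+z_{j-1}}\,W_{j-1}-5\varepsilon\,\mathrm{OPT}.\tag{3}$$

Third, we bound the decrease of $W_j$. Let $m_j$ be the mean of an exponential variable conditioned on $(z_{j-1},z_j]$. By memorylessness,
$$(1-e^{-d_j})m_j+e^{-d_j}(1+z_j)=1+z_{j-1}.\tag{4}$$
For a customer influenced regularly in round $j$, the threshold is conditioned on an interval with left endpoint at most $z_{j-1}$ and length at most $d_j$. Its mean is therefore at most $m_j$. For a customer influenced by surplus, the mean is at most $1+z_j$. Hence
$$W_j\ge W_{j-1}-m_jg_j-(1+z_j)g'_j.\tag{5}$$

Finally, let $\lambda_j:=(1-e^{z_j-z_r})/(1+z_j)$. Then $0\le\lambda_jm_j\le\lambda_j(1+z_j)\le1$. Using (5), (3), and (4) in turn, we obtain
$$\begin{aligned}
g_j+g'_j+\lambda_jW_j&\ge(1-\lambda_jm_j)g_j+\lambda_jW_{j-1}\\
&\ge\frac{1-e^{-d_j}+\lambda_je^{-d_j}(1+z_j)}{1+z_{j-1}}\,W_{j-1}-5\varepsilon\,\mathrm{OPT}\\
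&=\lambda_{j-1}W_{j-1}-5\varepsilon\,\mathrm{OPT}.
\end{aligned}$$
Sum over $j$, and use $\lambda_r=0$, $\lambda_0=\rho_r(\beta)$, and $W_0=\mathrm{OPT}$. ☐

Theorems 1 and 3 show that, for the classes of instances in Theorem 3, the optimal $r$-round ratio tends to exactly $\rho_r(\beta)$ as $\delta\to0$.

### 4.3 Two rounds without extra budget

Theorem 2 uses extra budget, and Theorem 3 uses small probabilities. We now show that feedback improves on $1-1/e$ without either. Let $x_i:=\Pr[i\in S(\theta)]$.

---
**Policy 3** Two-Round Policy

**Input:** a diminishing instance

Use whichever of the following has the larger influence.

- **(a)** Buy $S(\theta')$ for an independent threshold vector $\theta'$.
- **(b)** Buy a set $B$ containing each slot $i$ independently with probability $x_i/2$. Let $H$ consist of $B$ and its feedback. Then buy each $i\notin B$ independently with probability $\Pr[i\in S(\theta)\mid H]/(2-x_i)$.
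---

Both options buy slot $i$ with probability $x_i$, so their expected cost is at most $k$.

For the profile of $u$, write $q_l=q_{i_lu}$ and define
$$p:=\sum_lq_ls_{l-1}=1-s_n,\qquad d:=\sum_lq_ls_{l-1}(1-s_{l-1}),\qquad D_u:=E[d].$$
Then $0\le d\le p\le1$ and $E[p]=P_u$. Expanding $1-s_{l-1}=\sum_{h<l}q_hs_{h-1}$ gives
$$d=\sum_hq_hs_{h-1}(s_h-s_n)\le\sum_hs_{h-1}q_h(1-q_h).\tag{6}$$
Let $\kappa:=1-e^{-1/2}$.

**Lemma 6.** *Option (a) influences $u$ with probability at least $P_u-D_u$. Option (b) leaves $u$ uninfluenced with probability at most*
$$e^{-P_u/2}\Big(1-\kappa P_u-\kappa e^{-1/2}D_u\big(1-e^{-D_u/2}\big)\Big).$$

*Proof.* For (a), fix the profile. Slot $i_l$ is bought with probability at least $s_{l-1}$. Independently, it is the first slot of the profile whose real trial succeeds with probability $q_ls_{l-1}$. Summing over $l$ gives $p-d$.

For (b), define
$$Y:=\prod_{i\in B}(1-q_{iu}),\qquad Z_i:=\frac{\mathbf 1[i\notin B]}{1-x_i/2}.$$
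Condition on $H$, on the profile, and on $u$ being uninfluenced after the first round. By Lemma 2, $i_l\in S(\theta)$ with probability at least
$$\min\{1,s_{l-1}/Y\}\ge v_l(Y):=s_{l-1}+s_{l-1}(1-s_{l-1})(1-Y).$$
Apply $1-y\le e^{-y}$ to the second round, and Jensen's inequality to the conditional law of the profile. The probability that $u$ is never influenced is at most
$$E\Big[Y\exp\Big(-\tfrac12\sum_lZ_{i_l}q_lv_l(Y)\Big)\Big].\tag{7}$$
In this expectation, the profile and $B$ are independent.

We claim that replacing the factors $Z_{i_l}$ by one, one at a time, cannot decrease (7). Fix the profile, an index $l$, and the membership in $B$ of all other slots. Write $x=x_{i_l}$, $q=q_l$, and $s=s_{l-1}$. Let $Y$ and $v$ be the values when $i_l\notin B$, and let $G$ be the exponential factor of the other terms. When $i_l\in B$, these become $(1-q)Y$, $v'=v+s(1-s)qY$, and a number at most $G$.

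The replacement lowers the contribution of the event $i_l\in B$ by at most $\frac x4q(1-q)v'YG$. It raises the contribution of the event $i_l\notin B$ by
$$(1-x/2)YG\big(e^{-qv/2}-e^{-qv/(2-x)}\big)\ge\tfrac x4qve^{-qv}YG.$$
Since $v\ge s$ and $1-v\ge(1-s)Y$, we have
$$(1-q)v'\le(1-q)v+qv(1-v)=v(1-qv)\le ve^{-qv}.$$
This proves the claim. Hence (7) is at most $E[Y\exp(-(p+d(1-Y))/2)]$.

Put $d'=d(1-Y)$. The number $(p+d')/2$ is the average of $0$, $1/2$, and $1$ with weights $1-p$, $p-d'$, and $d'$. By convexity and independence, our bound is at most
$$\big(1-\kappa P_u-\kappa e^{-1/2}D_u\big)E[Y]+\kappa e^{-1/2}D_u\,E[Y^2].$$
Both coefficients are non-negative. For any non-negative function $\psi$, Lemma 2 gives $\sum_ix_i\psi(q_{iu})\ge E[\sum_ls_{l-1}\psi(q_l)]$. Take $\psi(q)=q$, and then $\psi(q)=q+q(1-q)$ together with (6). We obtain $E[Y]\le e^{-P_u/2}$ and $E[Y^2]\le e^{-(P_u+D_u)/2}$, which proves the lemma. ☐

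**Theorem 4.** *Every diminishing instance has a two-round policy with expected cost at most $k$ and influence at least $0.6406\,\mathrm{OPT}$. Moreover, there is an absolute constant $\delta_0>0$ such that, if every slot of the instance costs at most $\delta_0k$, some two-round policy with budget $k$ has influence at least $0.64\,\mathrm{OPT}$.*

*Proof.* The function $1-e^{-P/2}(1-\kappa P)$ equals $0$ at $P=0$ and $1-1/e$ at $P=1$. Its second derivative on $[0,1]$ is below $-0.2$. So it is at least $(1-1/e)P+0.1P(1-P)$.

Let $\varphi(\xi):=(\kappa/e)\,\xi(1-e^{-\xi/2})$. On $[0,1]$, this function is convex, increasing, and less than $0.1$. For $P_u>0$, put $\xi_u:=D_u/P_u$. Concavity gives $1-e^{-D_u/2}\ge P_u(1-e^{-\xi_u/2})$. By Lemma 6, option (b) influences $u$ with probability at least
$$(1-1/e)P_u+0.1P_u(1-P_u)+P_u^2\varphi(\xi_u)\ge\big(1-1/e+\varphi(\xi_u)\big)P_u.$$

Let $\xi:=\sum_uD_u/\mathrm{OPT}$. If $\xi\le0.359$, option (a) attains $0.641\,\mathrm{OPT}$. Otherwise, Jensen's inequality shows that option (b) attains
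$$\big(1-1/e+\varphi(0.359)\big)\mathrm{OPT}>0.6406\,\mathrm{OPT}.$$

It remains to enforce the budget in option (b). Suppose that $c_i\le\delta k\le k$ for all $i$, and let $\varepsilon:=1/2000$. Keep each requested slot independently with probability $1-\varepsilon$. In each round, buy the kept slots if their cost $C$ is at most $k/2$. Simulate the trials of all requested slots that are not bought, so that option (b) receives feedback with the correct law. The random deletion retains at least a $1-\varepsilon$ fraction of the influence.

We claim that, in each round,
$$E\big[(C-(1-\varepsilon)k/2)^+\big]\le2k\sqrt\delta.\tag{8}$$
Given the history, $C$ has variance at most $\delta k^2$. In the first round its mean is at most $(1-\varepsilon)k/2$. In the second round its conditional mean is $(1-\varepsilon)E[Q\mid H]$, where $Q:=\sum_{i\in S(\theta)}c_iZ_i/2\le k$. Given $\theta$, the variable $Q$ has mean at most $k/2$ and variance at most $\delta k^2$. Jensen's inequality now gives (8).

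A set of cost $C>k/2$ splits into at most $2C/k+1\le4C/k$ sets of cost at most $k$. By Lemma 1, skipping it loses influence at most $(4C/k)\mathrm{OPT}$. Also, $C>k/2$ implies $\varepsilon C\le C-(1-\varepsilon)k/2$. By (8), the two rounds together lose at most $(16\sqrt\delta/\varepsilon)\mathrm{OPT}$. This proves the theorem for small enough $\delta$. ☐

**Remark 2.** Policies 1 and 3 call $\pi^\star$, so they establish what limited feedback permits, and not what can be computed efficiently. For Theorem 4 this is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With probabilities in $\{0,1\}$ the problem contains maximum coverage, for which beating $1-1/e$ by a constant is NP-hard [Feige, 1998].

## 5 Conclusion

We determined how rounds of feedback trade against budget for stationary media. The trade-off is exact in the limit of small probabilities and costs. For arbitrary probabilities and costs, it is tight up to a constant factor, and asymptotically tight for each fixed number of rounds.

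Two questions remain. With arbitrary probabilities, small slot costs, and no extra budget, we know only that the optimal two-round ratio for diminishing instances lies between $0.64$ and $\rho_2(1)<0.714$. We also do not know the trade-off for media whose later slots are more effective than their earlier ones. Remark 1 shows that it differs already for one round.
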